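# Indian Buffet Game with Identical Dishes: A Sharp Threshold between Equal Sharing and a Folk Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** When users choose resources in turn and congestion lowers their utility, identical users are expected to spread evenly over identical resources. We determine when this is true in the Indian Buffet Game with budget constraint, where $N$ identical customers each request $L\ge2$ of $M$ identical dishes under a linear externality. Let $\varphi>1$ solve $\varphi^L=\varphi^{L-1}+\dots+1$, so that $\varphi$ is the golden ratio for $L=2$. We prove that the largest departure from equal sharing in a subgame perfect equilibrium, over all $N$, is $\varphi^M$ up to a factor polynomial in $M$. The game therefore has a sharp threshold at $M=\log_\varphi N+O(\log\log N)$. Below it, every equilibrium is asymptotically equal-sharing. Above it, and up to $M=N/\mathrm{polylog}\,N$, a folk theorem holds although each customer moves only once. Up to $o(N)$, the equilibrium outcomes are exactly those in which each customer's congestion is at most $\alpha_L$ times the number of customers after her. The constant $\alpha_L$ solves a finite-dimensional optimization problem, and $\alpha_2=(\sqrt5-1)/2$. At the threshold, the sequential price of anarchy jumps from $1+o(1)$ to $\Theta(M)$.

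## I. Introduction

In many systems, users take turns selecting several shared resources. A wireless terminal, for example, occupies a few channels after seeing the choices of earlier terminals, and its data rate falls with every terminal that joins those channels later. This negative network externality forces each user to anticipate the users who follow. A basic question is whether rational users spread themselves evenly when nothing distinguishes one user, or one resource, from another.

Jiang, Chen, Gao and Liu [1] introduced the Indian Buffet Game to model such systems, extending the single-choice Chinese Restaurant Game [2]. For identical customers and dishes they derived an equal-sharing property [1, Theorem 4]: when the budget $L$ binds, every dish is requested by $\lfloor LN/M\rfloor$ or $\lceil LN/M\rceil$ customers. Their argument holds the other customers' requests fixed during a deviation. It thus describes the pure Nash equilibria of the simultaneous game, and leaves open what happens when later customers react.

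The game is a congestion game [3] on a uniform matroid. With affine costs, the pure Nash equilibria of such symmetric games are within a small constant factor of optimal [4]. Paes Leme, Syrgkanis and Tardos [5] introduced the sequential price of anarchy and found games in which foresight improves efficiency. In the work closest to this paper, Correa, de Jong, de Keijzer and Uetz [6] showed that this price is unbounded for symmetric linear routing on specially built networks. Groenland and Schäfer [7] showed that ties can make subgame perfect outcomes unstable even on very simple networks. These results do not say whether foresight can do serious harm when the resources are identical, how many resources this takes, or which outcomes can then arise.

We answer these three questions for a linear externality and every fixed budget $L\ge2$. The main contributions are the following.

1. In every subgame perfect equilibrium, every load is within $\varphi^MM^{O(1)}$ of the equal share, however many customers there are (Theorem 1).
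2. This bound is attained up to a factor polynomial in $M$ (Theorem 2). Equal sharing therefore breaks down at $M=\log_\varphi N+O(\log\log N)$.
3. Above this threshold we characterize all equilibrium outcomes up to $o(N)$ (Theorem 3).
4. The sequential price of anarchy jumps at the threshold from $1+o(1)$ to $\Theta(M)$. In particular, it can be $N^{1-o(1)}$ when identical players each choose two of a set of identical linear resources (Corollary 1).

Enforcing a path by the worst continuation equilibrium is Abreu's method [8]. Building large threats from a small multiplicity of equilibria near the end of a game goes back to Benoît and Krishna [9], and punishment by later players also drives [6]. Classifying configurations by nested tolerances is a familiar device in analysis, for example in [10]. The new feature here is that each punishment uses up dishes, and we find the exact rate at which it does so.

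Section II describes the model. Sections III and IV prove the upper and lower bounds, and Section V proves the folk theorem. Section VI gives a small example, and Section VII concludes.

## II. System Model

### A. Game Formulation

We consider one time slot of the homogeneous game of [1, Section IV-C], with $M$ dishes and budget $2\le L<M$.

- *Players:* Customers $1,\dots,N$ move in this order, and each observes all earlier decisions.
- *Strategies:* Each customer requests at most $L$ distinct dishes. Strategies are pure.
- *Utility function:* The expected utility of a dish shared by $n$ customers decreases linearly in $n$. After scaling it is $R-n$, and we assume $R>LN$.

Since $L(R-N)>(L-1)R$, a rational customer always requests exactly $L$ dishes. We call a set $S$ of $L$ dishes a *move*. The *load* of a dish is the number of requests for it, and the *outcome* is the vector $z$ of final loads. A customer who makes the move $S$ minimizes her *cost*
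$$z(S)=\sum_{j\in S}z_j .$$
The social cost is the sum of all customers' costs, which equals $Q(z)=\sum_jz_j^2$.

Throughout, $L$ is fixed, constants depend only on $L$ unless stated otherwise, and $a^+=\max(a,0)$. We write $\varphi\in(1,2)$ for the root of
$$\varphi^{-1}+\varphi^{-2}+\dots+\varphi^{-L}=1. \tag{1}$$

A *state* $\sigma=(x,r)$ consists of the current loads $x$ and the number $r$ of remaining customers. The move $S$ leads to the state $\sigma S=(x+\mathbf 1_S,r-1)$. A *completion* of $\sigma$ is a real vector $y$ with
$$x_j\le y_j\le x_j+r\ \text{ for all } j,\qquad \sum_jy_j=\sum_jx_j+Lr .$$
Every integer completion is the outcome of some sequence of moves: list the required requests dish by dish and deal them cyclically to the $r$ customers.

### B. Subgame Perfect Equilibrium

**Definition 1.** A strategy profile is a *subgame perfect equilibrium* if, after every history, the prescribed move minimizes the mover's cost given the strategies of the later customers. An *equilibrium outcome* of $\sigma$ is the outcome of such an equilibrium of the game starting at $\sigma$. The *imbalance* $\Delta(N,M)$ is the maximum of $|z_j-LN/M|$ over all dishes $j$ and all equilibrium outcomes $z$ of $(0,N)$.

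**Definition 2.** A state *can impose* $Y$ if, for every set $S$ of $L$ dishes, it has an equilibrium outcome $z$ with $z(S)\ge Y$.

Different deviations from a path start disjoint subgames, so their continuations can be chosen separately. Hence a sequence of moves with outcome $z$ is an equilibrium path if the following holds. Whenever it makes the move $S$ at a state $\tau$, each alternative $S'$ admits an equilibrium outcome $z'$ of $\tau S'$ with $z'(S')\ge z(S)$. In particular, it suffices that every $\tau S'$ can impose $z(S)$.

An integer completion $y$ is *balanced* if $y_i\le y_j+1$ whenever $y_i>x_i$ and $y_j<x_j+r$. By convexity, these are exactly the integer completions that minimize $Q$.

**Lemma 1.** *Every sequence of moves from $\sigma$ whose outcome is a balanced completion of $\sigma$ is an equilibrium path.*

*Proof.* We use induction on $r$. Let $S$ be the first move and $y$ the outcome. Then $y$ is also balanced for $\sigma S$, so only the first move needs checking.

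For an alternative $S'$, the vector $y^0=y-\mathbf 1_S+\mathbf 1_{S'}$ is a completion of $\sigma S'$. Expanding the squares gives
$$Q(y^0)-Q(y)=2\big(y^0(S')-y(S)\big).$$
Starting from $y^0$, transfer single units between pairs of dishes that violate balance, until a balanced completion $y'$ of $\sigma S'$ is reached. Each transfer lowers $Q$ by at least 2 and lowers the total load of $S'$ by at most 1. Since $y'$ is also a completion of $\sigma$, we have $Q(y')\ge Q(y)$. So there are at most $y^0(S')-y(S)$ transfers, and $y'(S')\ge y(S)$. By induction, $y'$ is an equilibrium outcome of $\sigma S'$. ∎

Lemma 1 shows that equal sharing always occurs in some equilibrium. We next ask how far the other equilibria can be from it.

## III. Upper Bound on the Imbalance

In this section we bound the imbalance independently of $N$. We assign each state a rank, which measures how many dishes are still in competition. We then show that equilibrium play never raises the rank.

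### A. Water-Filling and Certificates

Let $w=w(\sigma)$ be the real completion minimizing $Q$, and let the *level* $\lambda=\lambda(\sigma)$ be its $L$-th smallest coordinate. Then
$$w_j\text{ is the point of }[x_j,x_j+r]\text{ nearest to }\lambda. \tag{2}$$
Indeed, for $r>0$ the optimality conditions give (2) with some $\lambda'$ in place of $\lambda$. At least $L$ coordinates exceed $x_j$, so $\lambda'\ge\lambda$. If $\lambda'>\lambda$, the $L$ smallest coordinates absorb all $Lr$ requests, and (2) holds with $\lambda$ as well.

One move changes each $w_j$, and hence $\lambda$, by at most $2L$. To see this, apply (2) to the new intervals with the old level. This raises at most $L$ coordinates by at most 1 each. It lowers coordinate $j$ by at most $(w_j-x_j)/r\le1$, and these bounds sum to $L$. Adjusting the level to restore the sum then moves the coordinates by at most $L$ in total.

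Put $B=2\lceil\log_2M\rceil$. For $n\ge1$, let $\kappa_n$ be the least positive number among $n,n-B,\dots,n-LB$. Define $F_n=0$ for $n\le0$, $F_1=1$, and
$$E_n=\sum_{m=1}^n\frac{F_m}{\kappa_m},\qquad F_{n+1}=F_n+\dots+F_{n-L+1}+KE_n. \tag{3}$$
Here $K\ge1$ is a sufficiently large constant. Until $K$ is fixed in the proof of Theorem 1, all constants in $O(\cdot)$ are independent of $K$. We have $F_n\ge n\ge\kappa_n$ and $F_{n+2}\ge2F_n$. Therefore
$$\sum_{m\le n}F_m\le4F_n,\qquad F_{n-B}\le F_n/M. \tag{4}$$

**Definition 3.** A *certificate* of $\sigma$ consists of a completion $y$, a number $\mu$, and a partition $(U,A,V)$ of the dishes with $|U|<L\le|U|+|A|$. Its *rank* is $n=|A|+B(L-|U|)$, and it must satisfy two conditions:

1. $y_j=x_j+r\le\mu$ on $U$, and $y_j=x_j\ge\mu$ on $V$.
2. $y_j\ge\mu-F_{n-B}$ on $A$, and the $i$-th largest value of $y$ on $A$ is at most $\mu+F_{n-i+1}$ for each $i$.

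A move $S$ is *local* for the partition if $U\subseteq S\subseteq U\cup A$.

A certificate always exists: take $y=w$ and $\mu=\lambda$, and partition the dishes by the sign of $w_j-\lambda$. Let $n(\sigma)\le M+LB$ be the largest rank of a certificate of $\sigma$. Directly from the definition,
$$\text{a certificate of }\sigma S\text{ for which }S\text{ is local is also a certificate of }\sigma. \tag{5}$$

**Lemma 2.** *Every certificate of rank $n$ has $|\mu-\lambda|=O(F_n/\kappa_n)$. If $n=n(\sigma)$, then also:*

1. *$w_j=x_j+r\le\lambda-F_{n+1}+O(E_n)$ on $U$, and $w_j=x_j\ge\lambda+F_{n+1}-O(E_n)$ on $V$.*
2. *$w_j\ge\lambda-O(E_n)$ on $A$, and the $i$-th largest value of $w$ on $A$ is at most $\lambda+F_{n-i+1}+O(E_n)$.*

*Proof.* Write $k=|A|$, $\ell=L-|U|$ and $\eta=F_{n-B}$. Then $k\ge\kappa_n$, and $\eta\le F_n/k$ by (4).

If $\lambda<\mu-\eta$, then (2) gives $w\le y$ coordinatewise, so $w=y$. But fewer than $L$ coordinates of $y$ lie below $\mu-\eta$, which contradicts the definition of $\lambda$.

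If $\lambda>\mu$, then $w_j\ge y_j$ outside $A$. Hence $w(A)\le y(A)\le k\mu+4F_n$. All coordinates of $w$ on $U$ lie below $\lambda$, so at most $\ell-1$ coordinates on $A$ do. By (2), each of the latter is at least $\mu-\eta$. Thus
$$(k-\ell+1)(\lambda-\mu)\le4F_n+L\eta .$$
Since $k-\ell+1\ge k/L$, the first assertion follows.

Now let $n=n(\sigma)$. If some $j\in V$ had $y_j\le\mu+F_{n+1}$, moving it into $A$ would give a certificate of rank $n+1$. If some $j\in U$ had $y_j\ge\mu-F_{n+1}$, moving it into $A$ would give a certificate of rank $n+B+1$. Both are impossible, and item 1 follows from (2) for large $K$. Item 2 holds because $w_j$ lies between $\lambda$ and $y_j$. ∎

Since $F_{n+1}\ge F_n+KE_n$, the three ranges in Lemma 2 are disjoint. All certificates of maximal rank therefore have the same partition, which we denote by $(U(\sigma),A(\sigma),V(\sigma))$. One move changes $w$ and $\lambda$ by $O(1)$, so the same separation gives
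$$n(\sigma S)\le n(\sigma)\ \Longrightarrow\ U(\sigma)\subseteq U(\sigma S)\ \text{ and }\ V(\sigma)\subseteq V(\sigma S). \tag{6}$$

### B. Structure of Equilibrium Play

Call a move $S$ at $\sigma$ *orderly* if it is local for the partition of $\sigma$ and $n(\sigma S)\le n(\sigma)$.

**Lemma 3.** *Let $z$ be the outcome of a sequence of orderly moves from $\sigma$, and let $n,w,\lambda,A$ refer to $\sigma$. Then $z_j=w_j$ outside $A$, and $z_j\ge w_j-O(E_n)$ on $A$. Moreover, the $i$-th largest value of $z$ on $A$ is at most $\lambda+F_{n-i+1}+O(E_n)$.*

*Proof.* By (6), the sets $U$ and $V$ only grow along the sequence. Any growth lowers the rank, so the partition is constant while the rank is constant. By (5), a maximal certificate of the last state of rank $m$ is then a certificate of all the states of rank $m$ in the sequence. By Lemma 2, the level varies by $O(F_m/\kappa_m)$ over these states. The move that leaves rank $m$ changes it by at most $2L=O(F_m/\kappa_m)$. Summing over $m$, the level stays within $O(E_n)$ of $\lambda$.

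Once a dish $j$ lies in $U\cup V$, local moves leave $w_j$ unchanged, and at the last state the water-filling vector is $z$. So $z_j=w_j$ outside $A$. For $j\in A$, the load $z_j$ is within $2L$ of $w_j(\tau)$, where $\tau$ is the last state with $j\in A(\tau)$. Lemma 2 gives $z_j\ge\lambda-O(E_n)$. Since also $z_j\ge x_j$ and $w_j\le\max(\lambda,x_j)$, the lower bound follows.

For the upper bound, take any $i$ dishes of $A$. Let $\tau$ be the last state at which $A(\tau)$ contains some of them, say $q\ge1$ of them. Then $n(\tau)\le n-(i-q)$. By Lemma 2, one of these $q$ dishes has
$$w_j(\tau)\le\lambda(\tau)+F_{n(\tau)-q+1}+O(E_n)\le\lambda+F_{n-i+1}+O(E_n),$$
and its final load is at most $2L$ larger. ∎

**Theorem 1.** *There is a constant $C$ such that $\Delta(N,M)\le\varphi^MM^C$ for all $N$ and all $M>L$.*

*Proof.* We show by induction on $r$ that every equilibrium move is orderly. Fix an equilibrium starting at $\sigma$, and put $n=n(\sigma)$. By induction, Lemma 3 applies after every possible first move.

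For a state $\tau$, let $v(\tau)$ be the sum of the $L$ smallest coordinates of $w(\tau)$, and define
$$D(\tau,S)=\sum_{j\in S}w_j(\tau)-v(\tau).$$
This is at least $w_j(\tau)-\lambda(\tau)$ for each $j\in S$, and at least $\lambda(\tau)-w_j(\tau)$ for each $j\notin S$. By Lemma 2, a move that is not local for the partition of $\tau$ therefore has $D(\tau,S)\ge F_{n(\tau)+1}-O(E_{n(\tau)})$.

Suppose that $S$ is not orderly, and put $m=\max(n,n(\sigma S))$. If $m>n$, then (5) shows that $S$ is not local for the partition of $\sigma S$. If $m=n$, then $S$ is not local for the partition of $\sigma$. Since $D(\sigma,S)=D(\sigma S,S)+O(1)$, both cases give
$$D(\sigma,S)\ge F_{m+1}-O(E_m). \tag{7}$$
By Lemma 3 applied to $\sigma S$, the move $S$ costs at least $v(\sigma)+F_{m+1}-O(E_m)$.

Let $S^*$ consist of $L$ dishes with the smallest values of $w(\sigma)$. It has $D(\sigma,S^*)=0$, so it is orderly by (7). By Lemma 3 and item 2 of Lemma 2, both applied to $\sigma S^*$, it costs at most
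$$v(\sigma)+F_n+\dots+F_{n-L+1}+O(E_n)\le v(\sigma)+F_{m+1}-KE_m+O(E_m).$$
Fix $K$ large enough. Then $S^*$ is strictly better than $S$, which completes the induction.

At the initial state we have $w_j=\lambda=LN/M$. Lemma 3 therefore gives $\Delta(N,M)\le F_{M+LB+1}$.

To estimate this number, put $G_n=\max_{m\le n}F_m\varphi^{-m}$. By (1) and (3),
$$G_{n+1}\le G_n\Big(1+K\sum_{m=1}^n\varphi^{m-n}/\kappa_m\Big).$$
Hence $\log G_n\le O\big(\sum_{m=1}^n1/\kappa_m\big)$, which is $O(\log M)$ for $n=M+LB+1$. Since $\varphi^{LB}=M^{O(1)}$, the theorem follows. ∎

## IV. Lower Bound on the Imbalance

In this section we construct equilibria that match Theorem 1. A deviator is punished by later customers who crowd her $L$ dishes one after another. The customers crowding her $l$-th dish must themselves be deterred from deviating, with $l$ fewer dishes available. This leads to the recurrence $X_k\approx X_{k-1}+\dots+X_{k-L}$ for the threat that $k$ dishes can support.

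### A. Regular States and an Initial Threat

**Definition 4.** Let $k\ge2L$ and $s\ge1$ be integers. A state is *$(k,s)$-regular* if $r\ge M(s+1)$ and there is an integer $b$ such that all loads are at least $b-s$ and at least $k$ loads are at most $b$.

In a regular state,
$$\sum_j(\lambda-x_j)^+=Lr,\qquad \lambda-b\ge\frac{Lr}M-s\ge1,\qquad \lambda-x_j\le\frac{Lr}k+s\le r-1. \tag{8}$$
Indeed, the solution of the first equation satisfies the two chains of inequalities. So the constraints $y_j\le x_j+r$ are inactive, and this solution is the level.

We use two consequences of (8). First, a balanced completion of a regular state satisfies $z_j\le\max(x_j,\lceil\lambda\rceil)$. Second, a move between regular states lowers the level by an amount in $[0,1]$.

Our recursion loses additive constants through rounding, so it must start from a sufficiently large constant threat. The next lemma provides one.

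**Lemma 4.** *For every $X$ there is $k_0$ such that, for all $s$, every $(k_0,s)$-regular state with $r\ge k_0M(s+1)$ can impose $L\lambda+X$.*

*Proof.* For an integer $t$, put $e_t=Lr-\sum_j(t-x_j)^+$. A move lowers $e_t$ by the number of its requests that take a load above $t$.

Fix integers $t$ and $\delta$, and call a dish *fresh* if $x_j\le t-\delta$. Call a state *$\nu$-stocked* if

- all loads are at least $t-\delta-s$,
- $e_{t-1}\ge\nu$, and
- at least $\nu+e_t^+$ dishes are fresh.

We claim that for each $Y\in\{0,1,L,L^2,\dots\}$ there is $\nu(Y)$, independent of $t,\delta,s$, such that every $\nu(Y)$-stocked state can impose $Lt+Y$, provided that $\delta\ge2s+Y+5$. Let $S$ be the set to be punished.

*Step 1: $Y=0$.* For $\nu\ge2L$ we have $r\ge\nu(\delta-1)/L\ge\delta+s+1$. So every dish can still reach load $t+1$, and the balanced completions are as follows.

- If $e_t\ge0$, raise all loads below $t$ to $t$. Then add one unit to any $e_t$ dishes of load $t$.
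- If $e_t<0$, raise all loads below $t$ to $t$, except that any $-e_t$ of these dishes end at $t-1$.

There are $e_{t-1}-e_t\ge\nu-e_t$ loads below $t$, so the exceptions can avoid $S$. By Lemma 1, the state can impose $Lt$. The same completions give $z(S)\ge Lt+1$ if $e_t\ge1$, or if some dish of $S$ already has load above $t$.

*Step 2: plans.* A *plan* raises at most $L$ target dishes, one after another, to goals in $[t+1,t+Y]$. Each of its customers requests the current target and one *helper* from each of $L-1$ disjoint lists. The helpers are fresh dishes that are neither targets nor in $S$. Each list uses a helper for $\delta-1$ consecutive customers and then passes to the next one. So helpers stay at load at most $t-1$ during the plan.

A target needs at most $\delta+s+Y\le2(\delta-1)$ requests. Hence there are enough customers when $\nu$ is large. The plan touches $O_Y(1)$ dishes and lowers $e_{t-1}$ by $O_Y(1)$. Every state on the plan, or one move off it, is therefore $(\nu-O_Y(1))$-stocked.

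After the plan we play a balanced completion. By Step 1, it can leave the targets unchanged, bring every dish of $S$ to at least $t$, and keep all helpers at most $t$. If $e_t<0$ at the end of the plan, it can also leave up to $-e_t$ chosen helpers at $t-1$.

*Step 3: $Y=1$.* By Step 1 we may assume that $e_t\le0$ and that all loads in $S$ are at most $t$. It suffices to raise one dish $j\in S$ to $t+1$.

- *Case 1: $e_t\le-1$.* Use the single target $j$. The plan ends with $e_t\le-2$, and the first list uses at most two helpers, which we leave at $t-1$. Each customer in the plan pays at most $(t+1)+(t-1)+(L-2)t=Lt$. Step 1 deters her deviations.
- *Case 2: $e_t=0$ and some dish $i$ has $t-s-1\le x_i\le t$.* If $i\in S$, take $j=i$. This needs at most $s+2\le\delta-1$ requests and ends with $e_t=-1$. Otherwise raise both $i$ and $j$ to $t+1$. This needs at most $(s+2)+(\delta+s+1)\le2(\delta-1)$ requests and ends with $e_t=-2$. Either way, all helpers used from the first list can be left at $t-1$, and we conclude as in Case 1.
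- *Case 3: $e_t=0$ in general.* Use the single target $j$, and leave the first helper of the first list at $t-1$. The first $\delta-1$ customers pay at most $Lt$, so Step 1 deters them. Any later customer in the plan pays at most $Lt+1$, and she moves when $t-s-1\le x_j\le t$. Each of her deviations leads to a state covered by Case 1 or Case 2, which can impose $Lt+1$.

*Step 4: from $Y\ge1$ to $LY$.* Raise every dish of $S$ with load below $t+Y$ to $t+Y$. Each customer in the plan pays at most $Lt+Y$, so the claim for $Y$ deters her deviations. The outcome has $z(S)\ge Lt+LY$. This proves the claim.

Finally, choose $Y\ge X+L$, put $\nu=\nu(Y)$, and take $k_0\ge2\nu$ large. In the given regular state, let $t$ be the largest integer with $e_{t-1}\ge\nu$, so that $e_t<\nu$. Then $t>\lambda-1$, since otherwise (8) would give $e_t\ge k_0$. Put $\delta=t-b$. By (8),
$$\delta\ge(Lk_0-1)(s+1)\ge2s+Y+5 .$$
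The state is $\nu$-stocked, so it can impose $Lt+Y\ge L\lambda+X$. ∎

### B. Recursive Amplification

We first show that a few dishes can be crowded while the state stays regular.

**Lemma 5.** *Let $\sigma$ be $(k,s)$-regular with level $\lambda$. Let $j_1,\dots,j_m$ be target dishes with integer goals $g_l\ge\lambda$, and put $T=\sum_l(g_l-x_{j_l})^+$. Suppose that $k\ge4Lm$ and $r-T>M(s+3)$. Then there are $T$ moves, each containing exactly one target, that raise every target below its goal to that goal and have the following properties.*

1. *While $j_l$ is the first target below its goal, every possible move leads to a $(k-l,s+2)$-regular state. The last state is $(k-m,s+1)$-regular.*
2. *All these states have level between $\lambda-1-\sum_l(g_l-\lambda)/(k-m)$ and $\lambda$.*
3. *Every non-target that is requested has load at most $\lambda$ after the $T$ moves.*

*Proof.* Each move contains the $L-1$ least loaded non-targets. Start with the integer $b$ of Definition 4, and increase it by one whenever such a request brings a load to $b+1$. Non-targets with load at most $b$ then keep this property. At an increase, every non-target below the old value of $b$ has just been requested. So all non-targets keep load at least $b-s$.

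Just after an increase, at least $k-m-L$ non-targets have load below $b$. Since $k\ge4Lm$, no increase occurs in the next $m$ moves. Use these moves to request each unfinished target once. In all other moves, request the first unfinished target.

Every unfinished target thus has load at least $b-s-1$. A target that comes after the first unfinished one, and whose load was initially at most $b$, still has load at most $b$. A finished target has load at least $\lambda$. Moreover $b\le\lambda$, by induction and (8) at the preceding state. So the current state is $(k-l,s+1)$-regular, and the last state is $(k-m,s+1)$-regular. An arbitrary further move is absorbed by increasing both $b$ and the second parameter by one. This proves items 1 and 3.

Let $(x',r')$ be the last state and $\lambda'$ its level. Only requests for targets have gone above $\lambda$, so (8) gives
$$(k-m)(\lambda-\lambda')\le\sum_j(\lambda-x'_j)^+-Lr'\le\sum_l(g_l-\lambda).$$
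Each move lowers the level by an amount in $[0,1]$, and item 2 follows. ∎

**Lemma 6.** *Let $p=2^{L+2}L$ and $X_k=\varphi^kk^{-p}$. There is a constant $k_0$ such that, for all $k,s\ge1$, every $(k_0+k,s)$-regular state with*
$$r\ge\rho(k,s):=10X_k+k_0M(s+2k)k^p$$
*can impose $L\lambda+X_k$.*

*Proof.* Let $k_1$ be large in terms of $L$. Take $k_0\ge2L$ from Lemma 4 with $X=\max_{k\le k_1}X_k$. This settles $k\le k_1$, and we use induction for $k>k_1$.

Given $S=\{j_1,\dots,j_L\}$, apply Lemma 5 with the goals $g_l=\lceil\lambda+\varphi^{-l}X_k\rceil$, and then play a balanced completion. By (1), the outcome has $z(S)\ge L\lambda+X_k$.

We first check that enough customers remain. By (8), $T\le X_k+L(Lr/k+s+1)$. For large $k$ and $1\le l\le L$, we have
$$X_{k-l}\le0.7X_k,\qquad (1-L^2/k)k^p\ge(k-1)^p+k^{p-1}.$$
Therefore
$$r-T-1\ge(1-L^2/k)r-X_k-L(s+1)-1\ge\rho(k-l,s+2). \tag{9}$$
In particular, Lemma 5 applies.

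Now consider a customer who moves while $j_l$ is the first unfinished target. Her target ends at load at most $g_l$, and her other dishes end at load at most $\lambda+1$. She pays at most
$$L\lambda+\varphi^{-l}X_k+L. \tag{10}$$
By Lemma 5, (9) and induction, the state after any of her deviations can impose
$$L\lambda-L-L(X_k+L)/k+X_{k-l}. \tag{11}$$
We have
$$X_{k-l}\ge\varphi^{-l}X_k(1+p/k)\ge\varphi^{-l}X_k+4LX_k/k .$$
Since $X_k/k\to\infty$, the quantity (11) exceeds (10). The customers in the final balanced part are covered by Lemma 1. ∎

**Theorem 2.** *There is a constant $C$ such that, for all sufficiently large $M$ and $N$ with $M\le N/(\log N)^C$,*
$$\min\{N/C,\ \varphi^MM^{-C}\}\le\Delta(N,M)\le\min\{N,\ \varphi^MM^C\}.$$

*Proof.* The upper bound follows from Theorem 1. For the lower bound, note that the initial state is $(M,1)$-regular with level $LN/M$. Let $k\le M-k_0$ be largest with $X_k\le N/20$. Then $k=O(\log N)$, so $\rho(k,1)\le N$ when $C$ is large. By Lemma 6, some equilibrium outcome has a load of at least $LN/M+X_k/L$. Either $k=M-k_0$, or $X_k\ge X_{k+1}/2>N/40$. The lower bound follows in both cases. ∎

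Theorem 2 shows that the worst imbalance grows at the rate $\varphi$ per dish, until it reaches a constant fraction of the population.

## V. Folk Theorem above the Threshold

In this section we characterize the equilibrium outcomes as $N\to\infty$ with
$$\log_\varphi N+C_0\log\log N\le M\le N/(\log N)^{C_0}, \tag{12}$$
where $C_0$ is a sufficiently large constant. The equal share $LN/M$ is then $o(N)$. We first find the strongest credible punishment, and then show that it is the only restriction on outcomes.

### A. The Strongest Credible Punishment

**Definition 5.** A *schedule* is a right-continuous step function $\xi\mapsto S(\xi)$ from $[0,1)$ to the subsets of $\{1,\dots,L\}$. Let $a_j$ be the measure of $\{\xi:j\in S(\xi)\}$. The schedule is *$\beta$-affordable* if $a(S(\xi))\le\beta\xi$ for all $\xi$. Let $\Psi(\beta)$ be the maximum of $\sum_ja_j$ over $\beta$-affordable schedules, and define
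$$\alpha_L=\max\{\beta>0:\Psi(\beta)\ge\beta\}.$$

A schedule describes how later customers crowd the $L$ dishes of a deviator, with $\xi$ the fraction of them still to move. Sorting the steps by $a(S)$ and merging equal sets preserves affordability. So $2^L$ steps suffice, and both maxima are attained by compactness.

**Proposition 1.** *We have $(L-1)/2\le\alpha_L\le L/2$ and $\alpha_2=(\sqrt5-1)/2$.*

*Proof.* For the lower bound, use sets of size $l$ on $[l/L,(l+1)/L)$ for $l=0,\dots,L-1$, with all dishes used equally often. With $\beta=(L-1)/2$, this schedule has $a_j=\beta/L$ and is $\beta$-affordable.

Conversely, a $\beta$-affordable schedule with $\sum_ja_j\ge\beta$ satisfies
$$\beta^2/L\le\sum_ja_j^2=\int_0^1a(S(\xi))\,d\xi\le\beta/2 .$$

Let $L=2$, and take such a schedule with $a_1\le a_2$. The set $\{1,2\}$ is never affordable. Dish 2 is used only for $\xi\ge a_2/\beta$, so $a_2\le\beta/(1+\beta)$ and $a_1\ge\beta^2/(1+\beta)$. No dish is used for $\xi<a_1/\beta$, so
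$$\beta\le a_1+a_2\le1-a_1/\beta\le1/(1+\beta).$$
Thus $\beta\le(\sqrt5-1)/2$. This value is attained by using $\{1\}$ on $[\beta^2,\beta)$ and $\{2\}$ on $[\beta,1)$. ∎

Call a sequence of states, one from each game in (12), *ample* if the states are $(M-O(1),O(1))$-regular and have $r=\Omega(N)$. Here the implied constants may depend on the sequence. The levels of such states are at most $LN/M=o(N)$.

From an ample sequence, a *scripted path* with $O(1)$ targets has three parts.

1. Raise the targets with load below $\lceil\lambda\rceil$ to that value by Lemma 5. This takes $o(N)$ moves.
2. Let each following customer request a prescribed set of at most $L$ targets, together with the least loaded non-targets. Stop while $\Omega(N)$ customers remain.
3. Play a balanced completion.

In part 2, all targets have load at least the level, and the non-targets behave as in the proof of Lemma 5. So the states in parts 1 and 2, and those one move off them, are ample with uniform constants. Every requested non-target ends with load $o(N)$. By Lemma 1, only the customers in parts 1 and 2 need to be deterred.

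**Lemma 7.** *For every $\beta<\alpha_L$, the states of every ample sequence can impose $\beta r$ for all large $N$.*

*Proof.* Write $\alpha=\alpha_L$, and let $\beta^*$ be the supremum of the values of $\beta$ for which the statement holds. For $\beta<\beta^*$, it holds uniformly over ample states with given implied constants, since a sequence of exceptions would itself be ample.

We first show that $\beta^*\ge1/40$. Let $k$ be largest with $X_k\le r/20$. Then $X_k>r/40$ and $k\le\log_\varphi N+O(\log\log N)$. By (12), Lemma 6 applies with this $k$.

Suppose that $\beta^*<\alpha$. Take an $\alpha$-affordable schedule with $\sum_ja_j\ge\alpha$. Its last step starts at some $\omega<1$, so $a(S(\xi))\le\alpha\min(\xi,\omega)$. Choose $\gamma\in(\beta^*/\alpha,1)$ so close to $\beta^*/\alpha$ that
$$\beta':=\gamma\alpha\cdot\frac{\omega}{1-\gamma+\gamma\omega}<\beta^* .$$
This is possible because the fraction is less than 1 at $\gamma=\beta^*/\alpha$.

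Identify the set $S$ to be punished with $\{1,\dots,L\}$, and use a scripted path whose targets are the dishes with $a_j>0$. In part 2, prescribe $S(\xi)$ to the customer with $(1-\gamma+\gamma\xi)r$ followers, omitting any dish $j$ whose load has already reached $\gamma a_jr$.

This customer pays at most $\gamma\alpha\min(\xi,\omega)r+o(N)$, which is at most $\beta'+o(1)$ times the number of her followers. A customer in part 1 pays at most $\gamma\alpha\omega r+o(N)$ and has $r-o(N)$ followers, so the same bound holds for her. Since $\beta'<\beta^*$, all deviations can be deterred.

The outcome has $z(S)\ge\gamma\alpha r-o(N)$. As $\gamma\alpha>\beta^*$, this contradicts the definition of $\beta^*$. ∎

### B. Characterization of Equilibrium Outcomes

**Definition 6.** A sequence of action profiles is *individually rational* if customer $i$ pays at most $\alpha_L(N-i)+o(N)$, uniformly in $i$.

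**Theorem 3.** *Assume (12).*

1. *Every sequence of equilibrium action profiles is individually rational.*
2. *For every individually rational sequence, there is a sequence of equilibrium action profiles in which all loads, and the costs of all but $o(N)$ customers, differ from the given ones by $o(N)$, uniformly.*

*Proof.* For item 1, fix $\beta>\alpha_L$, so that $\Psi(\beta)<\beta$. Put $P=L^2N/M+L$ and $H=P/(\beta-\Psi(\beta))$. We show by induction on $r$ that, in every equilibrium and after every history, a customer with $r$ followers pays at most $\beta(r+H)$.

She can request the set $S$ of the $L$ least loaded dishes. Their loads, including her own requests, then sum to at most $P$. Build a schedule from the ensuing equilibrium play. The follower who herself has $r'$ followers is given the interval
$$\Big[\frac{r'+H}{r+H},\ \frac{r'+H+1}{r+H}\Big),$$
on which the schedule equals the set of her requests within $S$. Elsewhere the schedule is empty.

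Dish $j\in S$ receives $a_j(r+H)$ requests from the followers. By induction, the schedule is therefore $\beta$-affordable. So the move $S$ costs at most $P+\Psi(\beta)(r+H)\le\beta(r+H)$. Since $H=o(N)$ and $\beta>\alpha_L$ is arbitrary, item 1 follows.

For item 2, let $y$ be the given outcome and fix a small $\varepsilon>0$. Take as targets the dishes with $y_j\ge\varepsilon N$, of which there are at most $L/\varepsilon$. Delete $\lceil\varepsilon^2N\rceil$ of the requests for each target. Then follow the scripted path that prescribes to each customer in part 2 her remaining targets. This part ends with the last customer who has a target. Her original cost is at least $\varepsilon N$, so she has $\Omega(N)$ followers by individual rationality.

Each target ends with load $y_j-\varepsilon^2N+o(N)$. A customer $i$ in part 2 who requests a target therefore pays at most
$$\alpha_L(N-i)-\varepsilon^2N+o(N)\le(\alpha_L-\varepsilon^2/2)(N-i).$$
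The same bound holds in part 1, because there $i=o(N)$, only one target is requested, and $y_j\le\alpha_LN+o(N)$. The other customers in part 2 pay $o(N)$. By Lemma 7, the path is an equilibrium path.

All loads differ from $y$ by at most $\varepsilon N+o(N)$. All but $L\varepsilon N+o(N)$ customers request exactly their original targets, and their costs change by at most $L\varepsilon N+o(N)$. Letting $\varepsilon\to0$ slowly completes the proof. ∎

By Theorem 3, early customers are the most exposed. For $L=2$, the first customer can be made to pay $(0.618\ldots+o(1))N$, while equal sharing would cost her about $4N/M$.

The *sequential price of anarchy* is the largest social cost of an equilibrium outcome divided by the smallest social cost of any outcome in which every customer requests $L$ dishes.

**Corollary 1.** *Let $N\to\infty$. If $M\le\log_\varphi N-C_0\log\log N$, every equilibrium load is $(1+o(1))LN/M$, and the sequential price of anarchy tends to 1. Under (12), it is $\Theta(M)$.*

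*Proof.* In both ranges the optimal social cost is $(1+o(1))L^2N^2/M$. In the first range, Theorem 1 gives $\Delta(N,M)=o(N/M)$. Under (12), Theorem 2 gives an equilibrium with a load of $\Omega(N)$, and hence with social cost $\Omega(N^2)$. No outcome has social cost above $LN^2$. ∎

## VI. Numerical Example

The constants in the preceding proofs are large, but equal sharing already fails in small games. Table I shows an action profile with $N=9$, $M=5$ and $L=2$. Equal sharing would allow only the loads 3 and 4.

**Table I. An equilibrium action profile without equal sharing**

| Dish \ Customer | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | Load |
|---|---|---|---|---|---|---|---|---|---|---|
| 1 | 1 | 1 | 1 | 1 | 1 | 0 | 0 | 0 | 0 | 5 |
| 2 | 0 | 0 | 0 | 0 | 0 | 1 | 1 | 1 | 1 | 4 |
| 3 | 1 | 0 | 0 | 1 | 0 | 1 | 0 | 0 | 0 | 3 |
| 4 | 0 | 1 | 0 | 0 | 1 | 0 | 1 | 0 | 0 | 3 |
| 5 | 0 | 0 | 1 | 0 | 0 | 0 | 0 | 1 | 1 | 3 |

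Customers 6 to 9 play a balanced completion, so Lemma 1 covers them. Each of the first five customers pays 8. If customer 5 deviates but keeps dish 1, every balanced completion costs her at least $5+3$. After any other deviation by these five customers, some arrangement of $(4,4,4,3,3)$ is a balanced completion with load 4 on both of the deviator's dishes. So no deviation is profitable.

## VII. Conclusion

We determined when identical customers must share identical dishes equally in the Indian Buffet Game with a linear externality. The worst equilibrium imbalance is $\varphi^M$ up to a factor polynomial in $M$. This places the threshold at about $1.44\log_2N$ dishes for $L=2$ and $1.14\log_2N$ dishes for $L=3$. Below the threshold, equal sharing holds asymptotically in every equilibrium. Above it, in the range (12), the equilibrium outcomes are asymptotically the individually rational ones.

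The unbalanced equilibria rely on customers resolving indifference according to the history, and an equal-sharing equilibrium always exists alongside them. It remains open whether the same threshold holds for nonlinear externalities, or for strategies that depend only on the current state.
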